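# A Short Proof of the Recovery Theorem for Functions of Few Variables in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a real continuous function on $[0,1]^N$ which is uniformly within $\epsilon$ of a continuous function $g$ of $\ell<N$ of its coordinates. The number $\ell$ is known, while $g$, $\epsilon$ and the coordinates are not. DeVore, Petrova and Wojtaszczyk showed how to recover $f$ from adaptively chosen point values, given a stable operator $A_h$ for approximation from a lattice in $[0,1]^\ell$. Under their hypotheses on $A_h$, we give a short proof based on a greedy bisection. We sample $f$ on any set whose projection onto every $\ell$ coordinates is the lattice, and then at no more than $\ell^2\lceil\log_2N\rceil$ further points. The uniform error is at most $\|g-A_hg\|+(1+(4\ell+3)C_0)\epsilon$, where $C_0$ bounds the norm of $A_h$. If $\epsilon$ is known to be zero, $\ell\lceil\log_2N\rceil$ further points suffice. These bounds imply the original ones.

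**Keywords** Approximation of functions · High dimension · Significant variables · Bisection

**Mathematics Subject Classification** 41A63 · 68W25

## 1 Introduction

Smoothness alone does not make a function on $\Omega:=[0,1]^N$ recoverable from a moderate number of point values when $N$ is large. One remedy is to suppose that only a few coordinates matter. This paper concerns the model of DeVore, Petrova and Wojtaszczyk [5], in which $f\in C(\Omega)$ is real valued and

$$\|f-F\|\le\epsilon,\qquad F(x):=g(x_J),\qquad J\subset\{1,\dots,N\},\quad \#(J)=\ell. \tag{1.1}$$

Here $g\in C([0,1]^\ell)$, the vector $x_J$ lists the coordinates of $x$ indexed by $J$, and $\|\cdot\|$ is the supremum norm. We know $\ell$, but not $J$, $g$ or $\epsilon$.

The two theorems of [5] for general $\ell$ are as follows. Let $h=1/L$, with $L$ a positive integer, and let $g$ belong to the approximation class $\mathcal A^s$ of operators $A_h$ with norm at most $C_0$ (see Sect. 2). Let $\mathcal A$ and $\mathcal B$ be families of partitions with the separation properties recalled in Sect. 5. By [5, Theorem 4.5], there is an adaptive algorithm whose output $\hat f$ satisfies

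$$\|f-\hat f\|\le |g|_{\mathcal A^s}h^s+(C_0+1)(28\ell+1)\epsilon, \tag{1.2}$$

and whose number of queries is at most

$$(L+1)^\ell\#(\mathcal A)+2\ell\,\#(\mathcal A)\#(\mathcal B). \tag{1.3}$$

By [5, Theorem 4.2], if $\epsilon$ is known to be zero, another algorithm has error at most $|g|_{\mathcal A^s}h^s$ and asks for at most

$$(L+1)^\ell\#(\mathcal A)+\ell\lceil\log_2N\rceil \tag{1.4}$$

values. The two algorithms are analyzed separately in [5], by means of visible coordinates, maximal change partitions and useful pairs of points.

We prove both statements by one argument, with a different algorithm that needs none of these notions and does not use $\mathcal B$. The idea is easy to describe. Among the sampled points that agree in the coordinates found so far, take two at which the values of $f$ differ most. If the difference is large, bisection between the two points finds a new element of $J$. If it is small, the coordinates already found are enough. For $\ell<N$, this reduces the coefficient of $\epsilon$ in (1.2) to $1+(4\ell+3)C_0$ and the last term of (1.3) to $\ell^2\lceil\log_2N\rceil$.

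Section 2 fixes the setting and compares the approximations built on two sets of coordinates. Section 3 shows how to find one coordinate, and Sect. 4 proves the main theorem. In Sect. 5 we check that it gives (1.2)–(1.4). No result of [5] is used in the proofs.

Several ingredients come from earlier work. The setting and the base points are those of [5]. Binary search for a relevant variable between two inputs is standard in learning theory; see Blum, Hellerstein and Littlestone [2]. Damaschke [4] learns a Boolean function of few variables by querying a universal set and then making such searches (see also [3]). For $\epsilon=0$, our selection of coordinates is his scheme over a larger alphabet. Always splitting the cell with the largest indicator is a familiar rule in adaptive approximation; see, e.g., [1]. What we add is that this rule makes the search withstand a perturbation of unknown size, together with a lemma that converts the outcome into an error bound.

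Among later papers on the model, Wojtaszczyk [10] showed that nonadaptive algorithms can match the adaptive number of points up to a factor depending on $\ell$. We know that paper only through its summary and do not pursue its question. Recovery under further assumptions on $g$ is studied in [6, 9].

## 2 Two Facts about Approximation

Let $\mathcal L:=\{0,h,\dots,1\}^\ell$. We are given a linear operator $A_h$ taking real functions on $\mathcal L$ to $C([0,1]^\ell)$. For $g\in C([0,1]^\ell)$ we write $A_hg:=A_h(g|_{\mathcal L})$. We need the following part of the hypotheses of [5].

**Approximation Properties**

(i) $\|A_hv\|\le C_0\max_{\mathcal L}|v|$.

(ii) If $v$ depends only on certain variables (possibly none), then $A_hv$ depends only on those variables.

(iii) $A_h$ commutes with permutations of the variables.

Piecewise multilinear interpolation is an example, with $C_0=1$. Given such operators for all $h=1/L$, the class $\mathcal A^s$ consists of the $g$ for which

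$$|g|_{\mathcal A^s}:=\sup_h h^{-s}\|g-A_hg\|<\infty.$$

We also fix a finite set $\mathcal P\subset\{0,h,\dots,1\}^N$ of *base points*, subject to one condition.

**Projection Property** For every set $S$ of $\ell$ indices and every $t\in\mathcal L$, some point $P^S(t)\in\mathcal P$ has $S$-coordinates equal to $t$.

Fix these points. For a function $u$ defined on $\mathcal P$, put

$$T_Su(x):=A_h(u\circ P^S)(x_S),\qquad x\in\Omega.$$

The operator $T_S$ is linear and $\|T_Su\|\le C_0\max_{\mathcal P}|u|$. By (iii), it does not depend on the order in which the elements of $S$ are listed.

Our first fact says that $T_Jf$ would be a good approximation if $J$ were known. Under (1.1) we have $T_JF(x)=A_hg(x_J)$. Writing $f-T_Jf=(f-F)+(F-T_JF)+T_J(F-f)$, we obtain

$$\|f-T_Jf\|\le\|g-A_hg\|+(1+C_0)\epsilon. \tag{2.1}$$

The second fact bounds the cost of using another set $S$. For any set $K$ of indices, let

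$$\operatorname{osc}(K):=\max\{|f(P)-f(P')|:\ P,P'\in\mathcal P,\ P_K=P'_K\}.$$

This number is computed from the values of $f$ on $\mathcal P$, and it does not increase when $K$ is enlarged.

**Lemma 2.1** *For any two sets $J$ and $S$ of $\ell$ indices,*

$$\|T_Jf-T_Sf\|\le C_0\operatorname{osc}(J\cap S).$$

*Proof* Let $K:=J\cap S$ and $k:=\#(K)$. For $P\in\mathcal P$, let $H(P)$ be the average of the largest and smallest values of $f$ on $\{P'\in\mathcal P:P'_K=P_K\}$. Then $|f-H|\le\frac12\operatorname{osc}(K)$ on $\mathcal P$, and $H(P)=v(P_K)$ for some function $v$.

List both $J$ and $S$ with the elements of $K$ first, in the same order. Then $H\circ P^J$ and $H\circ P^S$ are the same function $t\mapsto v(t_1,\dots,t_k)$. By (ii), its image under $A_h$ depends only on the first $k$ variables, so $T_JH=T_SH$. Hence

$$\|T_Jf-T_Sf\|\le\|T_J(f-H)\|+\|T_S(f-H)\|\le C_0\operatorname{osc}(K).\qquad\square$$

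## 3 Finding One Change Variable

Let $n:=\lceil\log_2N\rceil$, and let $x,y\in\Omega$ be points at which $f$ is already known. We pass from $x$ to $y$ one coordinate at a time, through the points

$$z^r:=(y_1,\dots,y_r,x_{r+1},\dots,x_N),\qquad r=0,\dots,N.$$

The increment of a function $u$ over an interval of indices $I=\{p+1,\dots,q\}$ is

$$\Delta_Iu:=u(z^q)-u(z^p).$$

To *cut* an interval $I$ with more than one element means to ask for $f(z^r)$, where $r=\lfloor(p+q)/2\rfloor$, and to replace $I$ by its halves $\{p+1,\dots,r\}$ and $\{r+1,\dots,q\}$.

**Search** Start with the list consisting of the single interval $\{1,\dots,N\}$. Select an interval $I$ in the list for which $|\Delta_If|$ is largest. If $I$ has one element, or if $\ell n$ cuts have been made, stop and return the last element of $I$. Otherwise cut $I$ and select again.

The **Short Search** is the same, except that after each cut only the two new halves are kept in the list.

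Each index lies in at most $n$ of the intervals with more than one element that can arise by repeated halving. In particular, the Short Search reaches a single index after at most $n$ queries. The Search makes at most $\ell n$ queries by definition.

**Lemma 3.1** *Suppose that (1.1) holds and $|f(x)-f(y)|>(4\ell+2)\epsilon$. Then the Search returns an index $j\in J$ with $x_j\ne y_j$. If $\epsilon=0$, so does the Short Search.*

*Proof* For every interval $I$ we have $|\Delta_If-\Delta_IF|\le2\epsilon$, and $\Delta_IF=0$ unless $I$ meets $J$.

At each stage of the Search, the list is a partition of $\{1,\dots,N\}$. The increments $\Delta_IF$ over the list therefore add up to $F(y)-F(x)$, whose absolute value exceeds $4\ell\epsilon$. At most $\ell$ of them are nonzero, so one has $|\Delta_IF|>4\epsilon$, and thus $|\Delta_If|>2\epsilon$. Consequently,

$$\text{every selected interval } I \text{ satisfies } |\Delta_If|>2\epsilon, \text{ and hence meets } J. \tag{3.1}$$

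At most $\ell n$ halving intervals with more than one element meet $J$, and none is selected twice. The Search therefore stops at an interval $\{j\}$. By (3.1), we have $j\in J$ and $f(z^j)\ne f(z^{j-1})$, which forces $x_j\ne y_j$.

When $\epsilon=0$, (3.1) also holds for the Short Search, because an interval with nonzero increment has a half with nonzero increment. The conclusion follows in the same way. $\square$

## 4 Finding $\ell$ Change Variables

Assume that $\ell<N$. The algorithm applies the Search $\ell$ times.

**Greedy Algorithm**

(i) Ask for the values of $f$ on $\mathcal P$, and put $S_0:=\emptyset$.

(ii) For $k=0,\dots,\ell-1$, choose $P,P'\in\mathcal P$ which agree on $S_k$ and satisfy $|f(P)-f(P')|=\operatorname{osc}(S_k)$. Run the Search on $P,P'$ and obtain $S_{k+1}$ by adding the returned index to $S_k$. If that index is already in $S_k$, add any new index instead.

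(iii) Put $S:=S_\ell$ and $\hat f:=T_Sf$.

Here is our main result.

**Theorem 4.1** *Let $1\le\ell<N$, let $A_h$ have the Approximation Properties, and let $\mathcal P$ have the Projection Property. If $f$ satisfies (1.1), then the Greedy Algorithm uses at most $\#(\mathcal P)+\ell^2\lceil\log_2N\rceil$ values of $f$, and*

$$\|f-\hat f\|\le\|g-A_hg\|+\bigl(1+(4\ell+3)C_0\bigr)\epsilon. \tag{4.1}$$

*If $\epsilon=0$, then (4.1) also holds with the Short Search in place of the Search, and at most $\#(\mathcal P)+\ell\lceil\log_2N\rceil$ values are then used.*

*Proof* The only queries outside $\mathcal P$ come from the $\ell$ searches, which gives both counts. In view of (2.1) and Lemma 2.1, the estimate (4.1) follows from

$$\operatorname{osc}(J\cap S)\le(4\ell+2)\epsilon. \tag{4.2}$$

Suppose that (4.2) fails. If $k<\ell$ and $S_k\subset J$, then $S_k\subset J\cap S$, and so $\operatorname{osc}(S_k)>(4\ell+2)\epsilon$. By Lemma 3.1, the search then returns an element of $J$ at which $P$ and $P'$ differ. This element is not in $S_k$, so it is the one added, and $S_{k+1}\subset J$. By induction $S\subset J$, and thus $S=J$. But $\operatorname{osc}(J)\le2\epsilon$ by (1.1), so (4.2) holds after all. $\square$

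## 5 Counting Separating Partitions

It remains to express Theorem 4.1 in the terms of [5]. There, $\mathcal A$ and $\mathcal B$ are families of partitions of $\{1,\dots,N\}$ with the following properties.

- Each member of $\mathcal A$ has $\ell$ cells. Every set of $\ell$ indices is *separated* by some member, that is, its elements lie in different cells. Such an $\mathcal A$ is a perfect hash family [7].
- Each member of $\mathcal B$ has two cells. For any $\ell+1$ distinct indices $j,j_1,\dots,j_\ell$, some member has $j$ in one cell and $j_1,\dots,j_\ell$ in the other.

The base points of a partition $\mathbf A\in\mathcal A$ are the points of $\{0,h,\dots,1\}^N$ that are constant on each of its cells. Let $\mathcal P$ be their union over $\mathcal A$. Then $\#(\mathcal P)\le(L+1)^\ell\#(\mathcal A)$. The Projection Property holds, since a partition separating $S$ allows the coordinates in $S$ to be prescribed freely.

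**Corollary 5.1** ([5, Theorems 4.2 and 4.5]) *Let the operators $A_h$ have the Approximation Properties, let $\mathcal A$ and $\mathcal B$ be as above, and let $f$ satisfy (1.1) with $g\in\mathcal A^s$. An adaptive algorithm which knows none of $J$, $g$, $\epsilon$ achieves the error (1.2) with at most (1.3) values of $f$. If $\epsilon$ is known to be zero, the error $|g|_{\mathcal A^s}h^s$ is achieved with at most (1.4) values.*

*Proof* If $\ell=N$, then $J$ is known and (2.1) suffices. Let $\ell<N$ and apply Theorem 4.1. We have $\|g-A_hg\|\le|g|_{\mathcal A^s}h^s$ and $4\ell+3\le28\ell+1$. So we only have to check that $\ell^2n\le2\ell\,\#(\mathcal A)\#(\mathcal B)$.

Any two indices lie in different cells of some member of $\mathcal B$. Hence $2^{\#(\mathcal B)}\ge N$, that is, $\#(\mathcal B)\ge n$. Next, each member of $\mathcal A$ puts two of the indices $1,\dots,\ell+1$ in one cell. It therefore separates at most two of the $\ell+1$ subsets of $\{1,\dots,\ell+1\}$ of size $\ell$. Hence $2\#(\mathcal A)\ge\ell+1$, and the required inequality follows. $\square$

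Small families $\mathcal A$ exist by the usual random choice, as in [5, Sect. 5]. A uniformly random partition separates a given set of $\ell$ indices with probability $\ell!/\ell^\ell\ge e^{-\ell}$. For $N\ge2$, take $m=\lceil\ell e^\ell\ln N\rceil$ independent partitions. The probability that some set is separated by none of them is at most $N^\ell(1-e^{-\ell})^m<1$. Thus $C(\ell)L^\ell\log_2N$ values suffice in Theorem 4.1. For example, if $g$ is Lipschitz with constant $M$ in the maximum norm, multilinear interpolation gives

$$\|f-\hat f\|\le ML^{-1}+(4\ell+4)\epsilon.$$

**Remark 5.2** Our searches are sequential, whereas the algorithm behind (1.3) asks its questions in two batches. If that feature is wanted, Lemma 2.1 also gives a short proof using exactly the sample points of that algorithm. The decoding is the standard one from group testing [8].

Let $\ell<N$. For each $\mathbf A\in\mathcal A$ and each of its cells, choose base points $P,P'$ of $\mathbf A$ that agree outside the cell and maximize $|f(P)-f(P')|$. For each cell $B$ of a member of $\mathcal B$, ask for $f(Q_B)$, where $Q_B$ equals $P'$ on $B$ and $P$ elsewhere. The total number of queries is at most (1.3). Let $S$ consist of $\ell$ indices with the largest scores

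$$\sigma(j):=\max_{(P,P')}\ \min_{B\ni j}|f(Q_B)-f(P)|,$$

where the maximum is over the chosen pairs.

If $j\notin J$, some $B\ni j$ misses $J$, and so $\sigma(j)\le2\epsilon$. If $j\in J\setminus S$, then $S$ contains an index outside $J$, and again $\sigma(j)\le2\epsilon$. For such a $j$, take $\mathbf A$ separating $J$ and the pair chosen for the cell containing $j$. Whenever $j\in B$, the point $Q_B$ agrees with $P'$ on $J$. Hence $|f(P)-f(P')|\le\sigma(j)+2\epsilon\le4\epsilon$. By maximality of the pair, changing only $x_j$ changes $F$ by at most $6\epsilon$ on $\{0,h,\dots,1\}^N$. Changing the coordinates in $J\setminus S$ one at a time gives $\operatorname{osc}(J\cap S)\le(6\ell+2)\epsilon$. Thus $T_Sf$ satisfies (4.1) with $6\ell+3$ in place of $4\ell+3$, which still implies (1.2).
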